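\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Track}{\mathsf{Track}}
\newcommand{\Block}{\mathsf{Block}}

\begin{document}

\title{Sparse Recursive Experts: Optimal Learning in Dynamic Environments with $1+\eps$ Calls per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning system designed for a static environment can be made to follow a changing one by restarting it on many time scales and mixing the copies. The Recursive Experts of Gokcesu and Gokcesu, and later RESET, obtain the optimal order of regret in this way, at the price of order $T\log T$ calls to the learning system in $T$ rounds. We remove the logarithmic overhead. Given $\eps>0$ and any learning system with a known static regret bound $O(n^{1-\alpha})$, $0<\alpha\le1/2$, our algorithm makes at most $(1+\eps)T$ calls and $O(T)$ other operations. On every bounded loss sequence fixed in advance, its regret against every competitor that is constant on segments of lengths $t_1,\ldots,t_C$ is $O(\sum_ct_c^{1-\alpha})$, and hence $O(C^\alpha T^{1-\alpha})$. There are no logarithmic factors, and neither the segments nor the horizon need to be known. The hidden constant is polynomial in $1/\eps$. For algorithms that work by restarts, we show that polynomial growth in $1/\eps$, a randomized schedule, and amortization of the calls over time are all necessary.
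\end{abstract}

\section{Introduction}
\subsection{Motivation}
A sequential learning system announces a belief in each round, suffers a loss, and revises its belief. For many problems we have systems whose total loss is close to that of the best fixed belief \cite{book}. When the environment changes, every fixed belief may be poor, and the appropriate competitor is one that switches from time to time \cite{hw}.

General methods for this task treat the static system as a black box and run about $\log_2T$ copies of it side by side. One update of a copy may involve a projection, a matrix factorization or a call to an optimization oracle, so the copies usually dominate the running time. Lu and Hazan \cite{lh} single out this overhead as the main open problem in dynamic online learning. We ask how many updates the optimal regret really requires.

\subsection{From Static to Dynamic Guarantees}
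Earlier reductions fall into three groups.

\subsubsection{Near-optimal Regret with Logarithmic Overhead}
The methods of \cite{hs,gll,dgs,jun} keep $O(\log T)$ copies of geometrically spaced ages. Their regret exceeds that of ideally timed restarts by logarithmic factors.

\subsubsection{Optimal Regret with Logarithmic Overhead}
The main theorem of Gokcesu and Gokcesu \cite[Theorem 3]{gg} turns static regret $O(T^{1-\alpha})$ into regret $O(C^\alpha T^{1-\alpha})$ against $C$ segments, for all $C$ at once. For convex problems with $\alpha=1/2$, Pasteris, Hicks, Mavroudis and Herbster \cite{reset} prove the finer bound $O(\sum_c\sqrt{t_c})$ for the closely related algorithm RESET, where $t_c$ are the segment lengths. These two results are the closest to ours. Both algorithms update $\Theta(\log T)$ copies in every round.

\subsubsection{Reduced Overhead}
Lu and Hazan \cite{lh} use $O(\theta^{-1}\log\log T)$ copies for convex losses, but their regret on an interval $I$ is $\widetilde O(|I|^{(1+\theta)/2})$. Zhao, Xie, Zhang and Zhou \cite{zhao} need only one projection per round for convex losses, while still maintaining logarithmically many learners.

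We obtain the regret of the second group, in its finer form, with an average of $1+\eps$ updates per round.

\subsection{Underlying Techniques}
Three ingredients come from earlier work.

\subsubsection{Random Scheduling}
Randomly placed tests at many scales are used in stochastic bandits by Auer, Gajane and Ortner \cite{ago}. Wei and Luo \cite{wl} combine them with doubling blocks and restarts in a black-box reduction. That reduction updates one copy per round, but it requires optimistic value estimates, measures changes of the reward distribution, and loses logarithmic factors.

\subsubsection{One-sided Aggregation}
A mixture of two forecasters can have almost no regret against a designated one of them \cite{ekmw,snl}.

\subsubsection{Restarts Paid for by Gains}
For adversarial bandits, Zhang \cite{zhang} runs a challenger on every dyadic interval, with a prior that favors a main learner. The main learner is restarted when the challengers have gained enough to pay for it.

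We add two ideas. First, our challengers are rare recursive runs of the whole algorithm. A successful one activates its neighbors, and the gain that pays for restarts also limits this extra computation. Second, our analysis passes the cost of the switches up the recursion with coefficient exactly one, so the depth of the recursion does not enter the regret.

\subsection{Organization}
\subsubsection{Preliminaries}
Section \ref{sec:prelim} gives the model and two known tools.
\subsubsection{Optimal Algorithm}
Section \ref{sec:alg} develops the algorithm and ends with the main result, Theorem \ref{thm:main}.
\subsubsection{Lower Bounds}
Section \ref{sec:lower} shows that several features of this result are unavoidable.
\subsubsection{Conclusion}
Section \ref{sec:conc} summarizes and lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Dynamic Problem}
The losses $l_1,l_2,\ldots$ map an arbitrary set of beliefs into $[0,1]$ and are fixed in advance. In round $t$ we choose a distribution $y_t$ over beliefs, draw $x_t$ from it, and then observe the feedback. We write $l_t(y)$ for the mean loss under a distribution $y$.

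A competitor divides $\{1,\ldots,T\}$ into $C$ consecutive segments of lengths $t_1,\ldots,t_C$, and plays beliefs $u_t$ that are constant on each segment. The regret is
\begin{align}
\Reg_T\triangleq\sum_{t=1}^T\big(l_t(x_t)-l_t(u_t)\big).
\end{align}
The static problem is the case $C=1$.

\subsection{Base Algorithm}
We are given a deterministic learning system, the base algorithm. A \emph{copy} of it starts in some round and receives the feedback of consecutive rounds until it is discarded. A \emph{call} is one round of one copy: reading its belief, evaluating the loss of that belief, and updating.

\begin{assumption}\label{ass}
In its first $n$ rounds, every copy has regret at most $R(n)$ against every fixed belief. The function $R$ is known and $R(1)\ge1$. Moreover, $R(n)/\sqrt n$ is nondecreasing, and $R(n)/n^{1-\alpha}$ is nonincreasing for a known $\alpha\in(0,1/2]$.
\end{assumption}

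\begin{remark}
The rates in \cite{gg} are $R(n)=Kn^{1-\alpha}$, where we may take $K\ge1$. Rates such as $K\sqrt{n\ln(e^2n)}$ are also covered. The assumption implies that $R$ is nondecreasing and subadditive, and that $R(n)\ge\sqrt n$.
\end{remark}

\subsection{Target Performance}
Restarting the base algorithm exactly at the competitor's switches gives regret at most $\sum_cR(t_c)$.

\begin{definition}
An algorithm is optimal if $\E[\Reg_T]=O(\sum_cR(t_c))$ for all horizons and all competitors.
\end{definition}

By concavity, this is at least as strong as the requirement $O(C^\alpha T^{1-\alpha})$ of \cite{gg}.

\subsection{Dyadic Intervals}
A dyadic interval is a set $\{j2^i+1,\ldots,(j+1)2^i\}$ with integers $i,j\ge0$. We write $R(v)$ for $R(|v|)$. If $|v|=2^{-k}|w|$, Assumption \ref{ass} gives
\begin{align}
2^{-(1-\alpha)k}R(w)\le R(v)\le2^{-k/2}R(w).\label{eq:scale}
\end{align}
A dyadic interval is \emph{mixed} if it meets at least two segments. For $R(n)=\sqrt n$, the following estimate is implicit in \cite{reset}.

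\begin{lemma}\label{lem:mixed}
If a dyadic interval $w$ is divided into segments of lengths $t_1,\ldots,t_C$, then
\[
\sum_{v\subseteq w\text{ mixed}}R(v)\le c_\alpha\sum_cR(t_c),\qquad c_\alpha\triangleq7+\frac1{1-2^{-\alpha}}.
\]
\begin{proof}
A mixed interval of length $n$ either contains the first or last round of a segment of length at least $n$, or is covered by segments shorter than $n$. The number of such intervals is therefore at most $\sum_{c:t_c\ge n}2+\sum_{c:t_c<n}t_c/n$. Multiply by $R(n)$ and sum over the powers of two. Segment $c$ contributes at most
\[
R(t_c)\Big(2\sum_{n\le t_c}(n/t_c)^{1/2}+\sum_{n>t_c}(t_c/n)^\alpha\Big)\le c_\alpha R(t_c).\qedhere
\]
\end{proof}
\end{lemma}

\subsection{One-sided Mixture}
We use the following rule from \cite{ekmw,snl}. Let $a_t$ and $z_t$ be two forecasts on an interval $w$, let $g_t=l_t(a_t)-l_t(z_t)$, and let $k\ge1$. Start with the weight $s=e^{-k}$. In round $t$, follow $z_t$ with probability $p_t$ and $a_t$ otherwise, where
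\begin{align}
p_t=\frac{s_t}{1+s_t},\qquad s_{t+1}=s_t\Big(1+\frac{g_t}{2R(w)}\Big).\label{eq:prod}
\end{align}
We write $x^+=\max\{x,0\}$.

\begin{lemma}\label{lem:prod}
With sums taken over any prefix of $w$,
\[
\sum_tp_tg_t\ge\Big(\sum_tg_t-3kR(w)\Big)^+-2e^{-k}R(w).
\]
\begin{proof}
Let $\eta=1/(2R(w))\le1/2$, and let $s'$ be the weight after the prefix. Since $1+s_{t+1}=(1+s_t)(1+\eta p_tg_t)$,
\[
\eta\sum_tp_tg_t\ge\ln\frac{1+s'}{1+e^{-k}}\ge(\ln s')^+-e^{-k}.
\]
We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\eta^2|w|\le1/4$. Hence $\ln s'\ge\eta\sum_tg_t-k-1/4$. Dividing by $\eta$ gives the claim.
\end{proof}
\end{lemma}

\section{A Constant-complexity Optimal Algorithm}\label{sec:alg}
The Recursive Experts compare one copy of the base algorithm with recursive runs on both halves of its lifetime. Every level of that recursion costs $T$ calls. We recurse on only a small fraction of the rounds, so that the costs of the levels form a geometric series.

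\subsection{The Sparse Recursive Experts}
Fix $\eps\in(0,1]$. Let $q_k=\lceil\alpha k/5\rceil$, and let $k_0$ be the least integer with $k_0\ge100$ and
\begin{align}
\sum_{k\ge k_0}k^42^{-\alpha k/5}\le\eps/200.\label{eq:k0}
\end{align}
The algorithm consists of two routines that call each other. The routine $\Track(w)$ in Alg. \ref{alg:track} covers an interval $w$ with dyadic \emph{blocks} of growing length. The routine $\Block(B)$ in Alg. \ref{alg:block} runs one copy on the block $B$, called its \emph{anchor}, and tests the anchor against runs of $\Track$ on a few subintervals. The full algorithm is $\Track(\{1,2,\ldots\})$, with $x_t$ drawn independently in each round from the distribution it outputs.

The \emph{nodes} of $B$ are its dyadic subintervals. They form a binary tree, in which $v$ has depth $d(v)=\log_2(|B|/|v|)$. For each $k\ge k_0$, divide the nodes of depth $k$ into \emph{groups} of $2^{q_k}$ consecutive nodes. One node of each group is \emph{sampled}, uniformly and independently. The \emph{district} of a node of depth $k$ is its ancestor at depth $k-4q_k\ge0$. Each group lies within one district.

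A node is \emph{free} if none of its proper ancestors is open. A node $v$ of depth $k\ge k_0$ is \emph{open} if it is free and at least one of the following holds:
\begin{itemize}
\item $v$ is sampled;
\item an earlier node of depth $k$ in the district of $v$ has won.
\end{itemize}
All other nodes are \emph{closed}. On an open node $v$ we run $\Track(v)$. The node \emph{wins} if, when it ends, the loss of the anchor on $v$ exceeds that of $\Track(v)$ by at least $4kR(v)$. Open nodes are disjoint, and the status of a node is known in its first round.

\begin{algorithm}[!t]
\caption{$\Track(w)$}\label{alg:track}
\begin{algorithmic}[1]
\STATE Set $t$ to the first round of $w$, and $n=1$
\WHILE{$t\in w$}
\STATE Run and follow $\Block(\{t,\ldots,t+n-1\})$
\STATE Let $\tau$ be the last round it executed
\IF{the block requested a restart}
\STATE $n=1$
\ELSIF{$2n$ divides $\tau$}
\STATE $n=2n$
\ENDIF
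\STATE $t=\tau+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{$\Block(B)$}\label{alg:block}
\begin{algorithmic}[1]
\STATE Start the anchor, with beliefs $a_t$, and set $H=0$
\FOR{$t\in B$}
\STATE Determine the status of the nodes starting at $t$, in order of increasing depth
\IF{one of them, $v$, is open}
\STATE Start $\Track(v)$, with outputs $z^v_t$, and set $s_t=e^{-d(v)}$
\ENDIF
\IF{$t$ lies in an open node $v$}
\STATE Output $y_t=(1-p_t)a_t+p_tz_t^v$, mixing by \eqref{eq:prod} on $v$
\ELSE
\STATE Output $y_t=a_t$
\ENDIF
\STATE Update the anchor, and the recursive run and its weight if there is one; record any win
\STATE $H=H+l_t(a_t)-l_t(y_t)$
\IF{$H\ge14R(B)$}
\STATE Discard the anchor and any recursive run, and return with a restart request
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We first bound the gain of a block and deduce the complexity. We then count the useful nodes that the sampling misses, and bound the regret by induction.

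For the analysis, give every dyadic interval $B$ an independent \emph{seed}, which specifies its sampled nodes. An execution uses each interval as a block at most once, so this does not change the law of the algorithm. The outputs $z_t^v$ of $\Track(v)$ are now defined for every dyadic $v$, whether or not that run takes place. All blocks of $\Track(v)$ are dyadic subintervals of $v$, so these outputs depend only on the losses and on the seeds of intervals contained in $v$.

An \emph{epoch} of $\Track$ is the sequence of blocks from its start, or from a restart, up to the next restart request. Within an epoch, each block is as long as its predecessor or twice as long. No length occurs more than twice, because one of two consecutive blocks of length $n$ ends at a multiple of $2n$. By \eqref{eq:scale} and $2/(1-2^{-1/2})<7$, the blocks $B'$ that precede $B$ in its epoch satisfy
\begin{align}
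\sum_{B'}R(B')\le6R(B).\label{eq:epoch}
\end{align}

\subsubsection{Gain of a Block}
Let $\tau$ be any round executed by $\Block(B)$, and let $H_\tau$ be the value of $H$ after that round. For a node $v\ne B$ define
\[
A_\tau(v)\triangleq\sum_{t\in v,\,t\le\tau}\big(l_t(a_t)-l_t(z^v_t)\big).
\]

\begin{lemma}\label{lem:gain}
We have $H_\tau\ge-R(B)$ and
\[
\sum_{v\text{ open}}\big(A_\tau(v)-3d(v)R(v)\big)^+\le16R(B).
\]
\begin{proof}
The value of $H$ changes only inside open nodes. Sum Lemma \ref{lem:prod} over these nodes. The subtracted terms total at most $\sum_{k\ge100}2^k\cdot2e^{-k}R(B)\le R(B)$. Hence the displayed sum, which is nonnegative, is at most $H_\tau+R(B)$. No restart was requested before round $\tau$, so $H_\tau\le14R(B)+1\le15R(B)$.
\end{proof}
\end{lemma}

\subsubsection{Computational Complexity}
We count arithmetic operations and random draws at unit cost.

\begin{lemma}\label{lem:cost}
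For every $n$ and all seeds, the first $n$ rounds of $\Track(w)$, including its recursive runs, use at most $(1+\eps)n$ calls and $O(n)$ other operations. They store $O(\log(2n))$ copies and words at any time.
\begin{proof}
Consider one block $B$. By \eqref{eq:scale}, a win at depth $k$ contributes at least $k2^{-(1-\alpha)k}R(B)$ to the sum in Lemma \ref{lem:gain}. Since $k\ge16$, there are at most $2^{(1-\alpha)k}$ such wins. Each opens at most $2^{4q_k}$ nodes of length $2^{-k}|B|$. Adding the sampled nodes and using \eqref{eq:k0}, the nodes opened by the block have total length at most
\[
|B|\sum_{k\ge k_0}\big(2^{-q_k}+2^{4q_k-\alpha k}\big)\le17|B|\sum_{k\ge k_0}2^{-\alpha k/5}\le\frac{\eps|B|}6.
\]
In each epoch, all blocks but the last are executed in full. The last has length one or at most twice the length of its predecessor. So the blocks that $\Track(w)$ itself starts in its first $n$ rounds have total length at most $3n$, and their recursive runs last at most $\eps n/2$ rounds in total. Their anchors make $n$ calls. By induction on $n$, the number of calls is at most $n+(1+\eps)\eps n/2\le(1+\eps)n$.

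Outside its recursive runs, a block spends $O(1)$ operations per round and per node, and it has fewer than $2|B|$ nodes. The same induction gives $O(n)$ operations.

Each active block has at most one recursive run in progress, so the active blocks are strictly nested and number $O(\log(2n))$. Sampling can be done online: take the $i$th node of a group with probability $1/(2^{q_k}-i+1)$ if none has been taken yet. A block then stores its anchor, $O(1)$ numbers and two bits per depth, one for the current group and one for the current district. These bits fit in $O(1)$ words of logarithmic length.
\end{proof}
\end{lemma}

\subsubsection{Missed Nodes}
Fix $B$, and imagine that $\Block(B)$ runs to the end of $B$ with the restart test removed. This assigns a status to every node, and agrees with the real execution for as long as that lasts.

A node $v$ of depth $k\ge k_0$ is \emph{hot} if
\[
\sum_{t\in v}\big(l_t(a_t)-l_t(z_t^v)\big)\ge4kR(v).
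\]
Thus an open node wins exactly when it is hot. A node is \emph{missed} if it is hot, free and closed. For each $k\ge k_0$ and each district $W$ of the nodes of depth $k$, let $X_{W,k}$ be the number of missed nodes of depth $k$ in $W$. Put
\[
Y_{W,k}\triangleq\big(2^{-q_k}X_{W,k}-k\big)^+,\qquad Y_B\triangleq\sum_{k,W}Y_{W,k}.
\]
The variable $Y_B$ is defined whether or not $B$ is used as a block. It depends only on the losses and on the seeds of $B$ and its subintervals.

\begin{lemma}\label{lem:miss}
Conditionally on the seeds of all intervals other than $B$, we have $\E[e^{Y_B/2}]\le e^{1/2}$.
\begin{proof}
The conditioning determines which nodes are hot. Condition also on the sampled nodes of $B$ at depths less than $k$. This determines the open nodes at those depths, and hence the free nodes at depth $k$.

Within a district $W$, a free hot node of depth $k$ that is sampled wins, and all later free nodes of that depth are then open. So $X_{W,k}\ge x>0$ requires that $W$ has at least $\lceil x\rceil$ free hot nodes of depth $k$, and that none of the first $\lceil x\rceil$ is sampled. If group $j$ contains $m_j$ of these first nodes, that event has probability
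\[
\prod_j(1-m_j2^{-q_k})\le\exp(-x2^{-q_k}).
\]
Therefore $\Pr(Y_{W,k}>y)\le e^{-k-y}$ for $y\ge0$, and integration gives $\E[e^{Y_{W,k}/2}]\le1+e^{-k}$.

Under this conditioning, the variables $Y_{W,k}$ of the at most $2^k$ districts are independent, and those of smaller depths are fixed. Taking expectations one depth at a time, starting from the deepest, we get
\[
\E[e^{Y_B/2}]\le\prod_{k\ge100}(1+e^{-k})^{2^k}\le e^{1/2}.\qedhere
\]
\end{proof}
\end{lemma}

\subsubsection{Recursive Regret}
Fix all seeds and a competitor, and continue its last segment beyond $T$. Let $M\triangleq50k_02^{k_0/2}$. For a dyadic interval $w$ and a round $\tau$, define
\[
\Phi_\tau(w)\triangleq\sum_{\substack{v\subseteq w\text{ mixed}\\ \min v\le\tau}}(M+Y_v)R(v).
\]
We will show that, for all $w$ and $\tau$,
\begin{align}
\sum_{t\in w,\,t\le\tau}\big(l_t(z_t^w)-l_t(u_t)\big)\le\Phi_\tau(w)+14R(w).\label{eq:ind}
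\end{align}
The main step is that a mixed block pays for all of its overhead with its own term in $\Phi$.

\begin{lemma}\label{lem:block}
Let $B$ be mixed, and suppose that \eqref{eq:ind} holds for all its proper dyadic subintervals. For every round $\tau$ executed by $\Block(B)$,
\[
\sum_{t\in B,\,t\le\tau}\big(l_t(y_t)-l_t(u_t)\big)\le\Phi_\tau(B)-14R(B).
\]
\begin{proof}
If $|B|<2^{k_0}$, the left side is at most $|B|\le2^{k_0/2}R(B)$, while $\Phi_\tau(B)\ge MR(B)$. So assume $|B|\ge2^{k_0}$. For each node $v$ let
\[
N(v)\triangleq\sum_{t\in v,\,t\le\tau}\big(l_t(a_t)-l_t(u_t)\big)-\Phi_\tau(v).
\]
The terms of $\Phi$ are nonnegative, so $N(v)\le N(v')+N(v'')$ for the children $v',v''$ of $v$. For $v\ne B$, the hypothesis \eqref{eq:ind} gives
\begin{align}
N(v)\le A_\tau(v)+14R(v).\label{eq:NA}
\end{align}

\emph{Step 1: a partition of $B$.}
We use a stopping-time decomposition of Calder\'on--Zygmund type. Call $v$ \emph{heavy} if $d(v)\ge k_0$ and $N(v)>d(v)^3R(v)$. A single round is never heavy, since it has $N(v)\le1$. Grow a tree $\mathcal T$ from $B$ by splitting each node that has depth less than $k_0$, or is both heavy and closed.

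The set $F$ of leaves partitions $B$. All leaves have depth at least $k_0$. All are free, because open nodes are not split. No closed leaf is heavy. Define
\[
D\triangleq\sum_{v\in F}N(v)^+,\qquad P\triangleq\sum_{v\in\mathcal T}(d(v)+1)R(v).
\]

The split nodes at a depth $k\ge k_0$ are disjoint and heavy. By subadditivity their values of $N$ sum to at most $D$, so their values of $R$ sum to at most $D/k^3$. By \eqref{eq:scale}, their children contribute at most $\sqrt2(k+2)D/k^3$ to $P$. Over all $k\ge100$, this sums to at most $D/50$. The nodes at a depth $k\le k_0$ contribute at most $(k+1)2^{k/2}R(B)$. Therefore
\begin{align}
P\le4k_02^{k_0/2}R(B)+D/50.\label{eq:P}
\end{align}

\emph{Step 2: the leaves.}
Leaves that start after $\tau$ have $N(v)=0$. The others are of four kinds.

(i) \emph{Open leaves.} By \eqref{eq:NA} and $d(v)\ge14$,
\[
N(v)^+\le\big(A_\tau(v)-3d(v)R(v)\big)^++5d(v)R(v).
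\]
The first terms sum to at most $16R(B)$ by Lemma \ref{lem:gain}.

(ii) \emph{Closed leaves that end by $\tau$ and are not hot.} Here \eqref{eq:NA} gives $N(v)^+\le(4d(v)+14)R(v)\le5d(v)R(v)$. Together, kinds (i) and (ii) contribute at most $16R(B)+5P$ to $D$.

(iii) \emph{A closed leaf that contains both $\tau$ and $\tau+1$.} There is at most one. It is not heavy, so it contributes at most $d(v)^32^{-d(v)/2}R(B)\le R(B)$.

(iv) \emph{Closed leaves that end by $\tau$ and are hot.} These are missed. Consider those of depth $k$ in a district $W$. If there are any, then $W\in\mathcal T$, since $W$ is their ancestor. There are at most $X_{W,k}\le2^{q_k}(k+Y_{W,k})$ of them, and each has $N(v)\le k^3R(v)$. By \eqref{eq:scale}, $R(v)$ is at most $2^{-2q_k}R(W)$ and also at most $2^{-k/2}R(B)$. Their contribution is thus at most
\[
k^42^{-q_k}R(W)+k^32^{q_k-k/2}\,Y_{W,k}R(B).
\]
For fixed $k$, the values $R(W)$ sum to at most $P$. Also $\sum_{k\ge k_0}k^42^{-q_k}\le1$ by \eqref{eq:k0}, and $k^32^{q_k-k/2}\le1/2$ for $k\ge100$. So kind (iv) contributes at most $P+Y_BR(B)/2$.

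\emph{Step 3: the regret.}
Step 2 gives $D\le(17+Y_B/2)R(B)+6P$. Substituting \eqref{eq:P} and using $6/50\le1/2$, we obtain
\[
D\le\big(34+48k_02^{k_0/2}+Y_B\big)R(B)\le(M+Y_B-15)R(B).
\]
The regret of the block is the regret of its anchor minus $H_\tau$. By Lemma \ref{lem:gain}, it is at most
\[
D+\sum_{v\in F}\Phi_\tau(v)+R(B).
\]
The leaves are disjoint proper subintervals of the mixed interval $B$, so
\[
\sum_{v\in F}\Phi_\tau(v)\le\Phi_\tau(B)-(M+Y_B)R(B).
\]
The last three displays prove the lemma.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:track}
Inequality \eqref{eq:ind} holds for all dyadic intervals $w$ and all rounds $\tau$.
\begin{proof}
We use induction on $|w|$. Consider the blocks that $\Track(w)$ itself starts by round $\tau$. For each such block $B$, let $\tau_B\le\tau$ be the last round it executes up to that time, and write its regret as $\Phi_{\tau_B}(B)+e_B$. Every interval counted in $\Phi_{\tau_B}(B)$ starts in a round executed by $B$. No interval is therefore counted for two blocks, and
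\[
\sum_B\Phi_{\tau_B}(B)\le\Phi_\tau(w).
\]

If $B$ is mixed, then $e_B\le-14R(B)$ by Lemma \ref{lem:block} and the induction hypothesis. If $B$ is not mixed, the competitor is constant on $B$, and Assumption \ref{ass} gives $e_B\le R(B)-H_{\tau_B}$. Only the second case arises when $|w|=1$. In both cases $e_B\le2R(B)$ by Lemma \ref{lem:gain}, and $e_B\le-13R(B)$ if $B$ requested a restart.

By \eqref{eq:epoch}, an epoch that ends with a restart request from $B$ contributes at most $12R(B)-13R(B)<0$ to $\sum_Be_B$. At most one epoch does not end in this way, and it contributes at most $14R(w)$.
\end{proof}
\end{lemma}

\subsubsection{Total Regret of the Sparse Recursive Experts}
It remains to sum over the mixed intervals.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\eps\in(0,1]$. There is a constant $c_{\alpha,\eps}=O_\alpha(\eps^{-3/\alpha})$, depending only on $\alpha$ and $\eps$, such that $\Track(\{1,2,\ldots\})$ has the following properties for every loss sequence and every $T$.
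\begin{enumerate}
\item In the first $T$ rounds it always makes at most $(1+\eps)T$ calls and $O(T)$ other operations. It stores $O(\log(2T))$ copies and words.
\item Against every competitor,
\[
\E[\Reg_T]\le c_{\alpha,\eps}\sum_{c=1}^CR(t_c).
\]
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously against all competitors,
\[
\Reg_T\le c_{\alpha,\eps}\sum_{c=1}^CR(t_c)+5R(T)\ln(2/\delta).
\]
\end{enumerate}
\begin{proof}
Part 1 is Lemma \ref{lem:cost}. Let $w=\{1,\ldots,2^j\}$ with $T\le2^j<2T$. The algorithm agrees with $\Track(w)$ up to round $T$. Put $Q=\sum_cR(t_c)$ and $S=\sum_vR(v)$, where $v$ ranges over the mixed subintervals of $w$ throughout this proof.

By subadditivity, $R(w)\le2R(T)\le2Q$. Extending the last segment to the end of $w$ increases $Q$ by at most $R(T)\le Q$, so $S\le2c_\alpha Q$ by Lemma \ref{lem:mixed}. Lemma \ref{lem:track} gives
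\begin{align}
\sum_{t=1}^T\big(l_t(z^w_t)-l_t(u_t)\big)\le28Q+MS+\sum_vY_vR(v).\label{eq:total}
\end{align}
Lemma \ref{lem:miss} and Jensen's inequality give $\E[Y_v]\le1$. This proves part 2 with $c_{\alpha,\eps}=28+2c_\alpha(M+1)$. Since $k^42^{-\alpha k/5}=O_\alpha(2^{-2\alpha k/11})$, we have $k_0\le\frac{11}{2\alpha}\log_2(1/\eps)+O_\alpha(1)$. Hence $M=O_\alpha(\eps^{-3/\alpha})$.

For part 3, reveal the seeds of the subintervals of $w$ one at a time, in order of length. Then $Y_v$ is known once the seed of $v$ is revealed. By Lemma \ref{lem:miss} and Jensen's inequality, conditionally on the earlier seeds,
\[
\E\Big[\exp\frac{(Y_v-1)R(v)}{2R(w)}\Big]\le1.
\]
Multiply over the mixed $v$ and apply Markov's inequality. With probability at least $1-\delta/2$,
\[
\sum_vY_vR(v)\le S+4R(T)\ln(2/\delta).
\]
Given the seeds, the draws $x_t$ are independent. By Hoeffding's inequality, with probability at least $1-\delta/2$, $\Reg_T$ exceeds the left side of \eqref{eq:total} by at most $\sqrt{T\ln(2/\delta)/2}\le R(T)\ln(2/\delta)$. This proves the bound for one competitor.

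Finally, the quantity $\sum_tl_t(u_t)+c_{\alpha,\eps}\sum_cR(t_c)$ is not random. Along a sequence of competitors for which it decreases to its infimum, the failure events increase. Their union has probability at most $\delta$ and contains the failure event of every competitor.
\end{proof}
\end{theorem}

\begin{corollary}
If $R(n)=Kn^{1-\alpha}$ with $K\ge1$, then $(1+\eps)T$ calls suffice for
\[
\E[\Reg_T]\le c_{\alpha,\eps}K\sum_{c=1}^Ct_c^{1-\alpha}\le c_{\alpha,\eps}KC^\alpha T^{1-\alpha}.
\]
\begin{proof}
Apply Theorem \ref{thm:main} and the concavity of $n^{1-\alpha}$.
\end{proof}
\end{corollary}

The regret orders of \cite{gg} and \cite{reset} are therefore attained with $(1+\eps)T$ calls in place of $\Theta(T\log T)$.

\begin{remark}
Unlike those two algorithms, ours uses the bound $R$ as an input, and its analysis needs the losses to be independent of its random choices. A single round can still involve order $\log T$ calls. The constant $c_{\alpha,\eps}$ is very large, so the theorem concerns asymptotic complexity and does not claim a speedup at practical horizons.
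\end{remark}

\section{Complexity Lower Bounds for Optimal Algorithms}\label{sec:lower}
A \emph{restart scheme} starts and discards copies as it wishes. It observes only the beliefs of its running copies and their losses, and in every round it plays one of these beliefs, possibly at random. The interval of rounds during which a copy lives is its \emph{run}. Both the Recursive Experts and our algorithm are restart schemes. In this section, $T$ is a power of two and may be known to the scheme.

\subsection{A Base Algorithm That Hides Changes}
Let the beliefs be $[0,1]$, with losses $l_t(x)=\frac12+\zeta_tx$ and $|\zeta_t|\le\frac12$. A copy plays $0$ until the first age $m$ at which its sum of $-\zeta_t$ exceeds $m^{1-\alpha}$. Afterwards it runs online gradient descent \cite{zink}, whose regret on these losses is at most $\sqrt n$ in $n$ rounds. Its regret in $n$ rounds is thus at most $n^{1-\alpha}+\frac12+\sqrt n$, and Assumption \ref{ass} holds with $R(n)=3n^{1-\alpha}$.

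The \emph{null execution} of a scheme is its execution with $\zeta_t=0$ for all $t$. A dyadic subinterval of $\{1,\ldots,T\}$ is \emph{$n$-blind} if no run longer than $n$ starts in it during the null execution.

\begin{lemma}\label{lem:hide}
Let $\mathcal J$ be a fixed set of dyadic intervals of length $2L$ in $\{1,\ldots,T\}$, and let $n\ge1$. There are losses and a competitor with at most $\min\{2|\mathcal J|+1,T/L\}$ segments for which
\[
\E[\Reg_T]\ge\tfrac12|\mathcal J|Ln^{-\alpha}\Pr(\text{all of }\mathcal J\text{ are }n\text{-blind}).
\]
\begin{proof}
On the second half of each interval in $\mathcal J$, let $\zeta_t=-n^{-\alpha}/2$ and $u_t=1$. Elsewhere let $\zeta_t=1/2$ and $u_t=0$. This competitor is best in every round, so the regret is never negative.

Fix random choices of the scheme for which all of $\mathcal J$ are $n$-blind. Consider the first $m$ rounds of a run of the null execution. If the run has length at most $n$, the sum of $-\zeta_t$ over these rounds is at most $mn^{-\alpha}\le m^{1-\alpha}$. A longer run starts outside the intervals of $\mathcal J$. It crosses the whole first half of such an interval before entering the second half, so its sum is at most $0$.

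By induction on the rounds, every copy therefore plays $0$, and the scheme behaves as in the null execution. Its regret is then $|\mathcal J|Ln^{-\alpha}/2$.
\end{proof}
\end{lemma}

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
Suppose that, with this base algorithm, a restart scheme satisfies $\E[\Reg_T]\le\kappa C^\alpha T^{1-\alpha}$ for all losses and competitors, where $\kappa\ge1$. Let $b=\lceil3/\alpha\rceil$.
\begin{enumerate}
\item Let $m\ge2$ and $T\ge(32\kappa)^{b^m}$. With probability at least $1/4$, some $m$ runs of the null execution have at least $(32\kappa)^{-b^m}T$ rounds in common.
\item Let $\mu$ be the least power of two with $\mu^\alpha>8\kappa$. If the decisions to start and discard copies are deterministic, the null execution makes at least $\frac T{8\mu}\log_2\frac T\mu$ calls.
\end{enumerate}
\begin{proof}
For part 1, let $\lambda$ be the power of two in $[16\kappa,32\kappa)$. Put $L_i=T\lambda^{-b^{i-1}}$ for $i\le m+1$, and $n_i=8L_{i+1}$. By Lemma \ref{lem:hide} with $|\mathcal J|=1$, a given dyadic interval of length $2L_i$ is $n_i$-blind with probability at most $4\kappa(T/L_i)(n_i/T)^\alpha$. The probability that some interval of this length is $n_i$-blind is thus at most
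\[
2\kappa(T/L_i)^2\,8^\alpha(L_i/T)^{\alpha b}\le6\kappa L_i/T.
\]
These bounds sum over $i\le m$ to at most $12\kappa/\lambda\le3/4$.

Suppose that none of these events occurs. Choose a run longer than $n_1$, with first round $\sigma_1$. Given a run longer than $n_i$ with first round $\sigma_i$, where $i<m$, the interval $(\sigma_i,\sigma_i+4L_{i+1}]$ contains a dyadic interval of length $2L_{i+1}$. It therefore contains the first round $\sigma_{i+1}$ of a run longer than $n_{i+1}$. The $m$ runs so chosen are distinct. All of them contain $[\sigma_m,\sigma_m+L_{m+1}]$, because
\[
\sigma_m+L_{m+1}-\sigma_i\le4\sum_{j=i+1}^{m+1}L_j\le n_i.
\]

For part 2, let $n$ be a power of two with $2\mu n\le T$, and put $L=\mu n$. If at least half of the dyadic intervals of length $2L$ were $n$-blind, Lemma \ref{lem:hide} would give $Tn^{-\alpha}/8\le\kappa TL^{-\alpha}$. This contradicts the choice of $\mu$. So at least $T/(4L)$ runs are longer than $n$, and they make at least $T/(8\mu)$ calls at ages in $(n/2,n]$. These age ranges are disjoint, and there are $\log_2(T/\mu)$ choices of $n$ when $T\ge\mu$.
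\end{proof}
\end{theorem}

Every round needs at least one call. Part 1 with $m=2$ thus shows that a budget of $(1+\eps)T$ calls, with $T\ge1/\eps$, forces $\kappa\ge\eps^{-1/b^2}/32$. The constant in Theorem \ref{thm:main} must therefore grow polynomially in $1/\eps$, and $(1+o(1))T$ calls do not suffice for optimality. Part 1 with larger $m$ rules out a constant bound on the calls in each single round. Part 2 shows that the $\Theta(T\log T)$ calls of \cite{gg} are the best possible for deterministic schedules.

\section{Conclusion}\label{sec:conc}
A static learning system can be made optimal against all switching competitors with an arbitrarily small constant fraction of additional calls. The Sparse Recursive Experts achieve regret $O(\sum_cR(t_c))$ with $(1+\eps)T$ calls and linear total time, where the earlier optimal reductions use $\Theta(T\log T)$ calls. Among restart schemes, the fraction $\eps$ cannot tend to zero, the schedule must be random, and the cost must be amortized. We leave open the best exponent of $1/\eps$, and whether the same complexity is possible without knowing $R$.

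\end{document}
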